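# ONE LIFTED WALK LEAVES EVERY SET NEARLY AS FAST AS NORMALIZED CUTS ALLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gavish and Nadler showed that the normalized cut of a weakly coupled cluster is close to the inverse of the time a random walk needs to leave it. Without weak coupling, the two can differ by a factor polynomial in the number $n$ of nodes. Normalized cuts, however, depend only on how often each edge is crossed, and many walks with memory, called lifts, cross each edge exactly as often as the ordinary walk. We ask whether one of them restores the relation for all sets at once. Let $h(A)$ be the smallest normalized cut of a subset of $A$. We prove that every graph with polynomially bounded weights has a lift whose worst-case mean exit time from every set $A$ lies between $1/h(A)$ and $O(\log^{5/2}n)/h(A)$. For sets with a prescribed value of $h(A)$ the factor drops to $O(\log^{3/2}n)$, and a factor $\Omega(\log n)$ is unavoidable. The main tool is a process that greedily minimizes the information its position carries about its past. It also bounds the integrality gap of the group Steiner problem with $k$ groups by $O(\log^{3/2}n\,\log k)$.

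**Key words.** normalized cut, exit time, lifted Markov chain, mutual information, group Steiner tree

**AMS subject classifications.** 60J10, 05C81, 62H30, 90C27

## 1. Introduction

The normalized cut of a set of nodes is the probability that a stationary random walk, currently in the set, leaves it at the next step [15]. Gavish and Nadler [10] proved that this one-step quantity also governs long-time behavior, provided that every node of the set is weakly attached to the outside. In that case the normalized cut is close to the inverse of the characteristic exit time. Some hypothesis is needed: an arc of $k$ nodes in a cycle has normalized cut $1/k$, but its exit time is of order $k^2$.

On the cycle the discrepancy can be blamed on the walk. A walker who remembers its direction, and rarely reverses it, crosses every edge with the same frequency as the ordinary walker. It therefore sees the same normalized cuts, yet it leaves every arc of length $k$ in about $k$ steps. Markov chains that add memory while keeping the edge frequencies are called *lifts* [6, 7].

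In this paper we ask whether every graph has a lift of this kind. For one given set this is essentially a maximum flow problem. The difficulty is that a single walker, who is not told the set, must serve exponentially many sets with very different time scales.

Our main result is a positive answer up to logarithmic factors. When the weights are polynomially bounded, there is a lift whose worst-case mean exit times $\hat\tau_A$ satisfy

$$
\frac{c\,h(A)}{\log^{5/2}n}\le\frac1{\hat\tau_A}\le h(A),\qquad h(A)=\min_{\emptyset\ne S\subseteq A}Ncut(S),\tag{1.1}
$$

for all nonempty proper subsets $A$. Passing from $Ncut$ to $h$ is necessary, since exit times are monotone in $A$ and normalized cuts are not. The two coincide throughout the regime of [10]; see section 4.4.

Lifts have mostly been studied as a way to accelerate mixing [2, 6, 7]. In particular, Chen, Lovász and Pak [6] constructed lifts whose mixing time is within a logarithmic factor of the inverse conductance of the graph. Our result concerns every bottleneck of the graph, and not only the narrowest one. A different line of work brings spectral quantities closer to cuts by adding shortcuts [1, 13], which changes the graph. We keep the graph and all its edge frequencies exactly.

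The core of the proof is a search problem: find a short random route that meets an unknown target, given only that a large flow can reach the target. This is also the core of rounding for the group Steiner problem, where the standard method embeds the graph in a tree and loses two logarithms per target [8, 9]. We replace the tree by an entropy minimization and lose one and a half.

Section 2 fixes notation, and section 3 states the results, which are discussed in section 4. Section 5 gives the example behind the lower bound. The main proof is in section 6, and its key lemma is proved in the appendix.

## 2. Preliminaries

Let $G=(V,W)$ be a connected graph on $n\ge2$ nodes with symmetric nonnegative weights. Loops are allowed. An *edge* is a pair $e=\{x,y\}$ with $x\ne y$ and $W_e=W_{xy}>0$. Logarithms are natural, and $c,C,C_0,C_1,\dots$ are positive absolute constants.

### 2.1. Normalized cuts

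Write $d_x=\sum_yW_{xy}$ and $vol(S)=\sum_{x\in S}d_x$, and set

$$
Cut(S)=\sum_{x\in S,\;y\notin S}W_{xy},\qquad Ncut(S)=\frac{Cut(S)}{vol(S)}.
$$

The multiway normalized cut $MNcut$ of a partition is the sum of $Ncut$ over its parts. The letter $A$ always denotes a nonempty proper subset of $V$, and $h(A)$ is as in (1.1).

Let $\pi_S(x)=d_x/vol(S)$ for $x\in S$, let $\pi=\pi_V$, and let $Q(x,y)=W_{xy}/vol(V)$. We measure the spread of the weights by

$$
R=\frac{vol(V)}{\min_A Cut(A)},\qquad\text{and put}\qquad\Lambda=\log^{3/2}n+\log R .
$$

Then $\pi(x)\ge1/R$, so $R\ge n$. Also $1/R\le h(A)\le1$. For unweighted graphs $R\le n^2$.

### 2.2. Lifts and their exit times

The ordinary walk moves from $x$ to $y$ with probability $W_{xy}/d_x$. Its characteristic exit time [10] is $\tau_A=1/(1-r_A)$, where $r_A$ is the spectral radius of its transition matrix restricted to $A$.

**Definition 2.1** (cf. [6]). A *lift* of $G$ is a finite irreducible Markov chain together with a map from its states to $V$, with the following property. At stationarity, the images $Y_0,Y_1$ of two consecutive states satisfy $\mathbb P(Y_0=x,Y_1=y)=Q(x,y)$.

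Thus the stationary probability of leaving $A$ in one step is $Ncut(A)$ in every lift. Let $T_A=\min\{s\ge0:Y_s\notin A\}$, and define

$$
\hat\tau_A=\max_\omega\ \mathbb E_\omega T_A ,
$$

where $\omega$ ranges over all states of the lift.

Starting from a quasi-stationary distribution shows that $\hat\tau_A$ is at least the characteristic exit time of the lift. Our upper bounds therefore hold for the latter as well. The spectral notion alone would be too weak here: a lift that follows an Euler circuit has spectral radius zero on every $A$, however long it stays there.

### 2.3. Two standard tools

The first tool is the minimax theorem. If every convex combination of finitely many affine functions on a polytope is at most $1$ somewhere, then all of them are at most $1$ at a common point. As in [16], we use it to turn bounds on length into bounds on edge usage.

The second is the low-diameter decomposition [3, 5]. For every metric $\rho$ on at most $n$ points and every $D>0$, there is a random partition into sets of diameter at most $D$ that separates each pair $x,y$ with probability at most

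$$
C_0\,\rho(x,y)\log n/D.\tag{2.1}
$$

## 3. Main result

**Theorem 3.1.** *Let $G$ be a connected weighted graph.*

1. *Every lift satisfies $\hat\tau_A\ge1/h(A)$ for all $A$.*
2. *For every $t\ge1$ there is a lift with $\hat\tau_A\le C\Lambda t$ for all $A$ such that $h(A)\ge1/t$.*
3. *There is a lift such that*
$$
\hat\tau_A\le\frac{C\Lambda\log R}{h(A)}\qquad\text{for all }A.
$$

When $R\le n^{O(1)}$, the losses in parts 2 and 3 are $O(\log^{3/2}n)$ and $O(\log^{5/2}n)$. Neither can be replaced by a constant.

**Theorem 3.2.** *For infinitely many $n$ there are a weighted tree with $n$ nodes and $R\le n^2$, and a number $t$, with the following property. For every lift there is a connected set $A$ with $Ncut(A)=h(A)=1/t$ such that, at stationarity,*

$$
\mathbb P(T_A>c\,t\log n)\ge\tfrac12 .
$$

Part 3 of Theorem 3.1 also gives a version of the multiway formula of [10] with no assumption on the clusters.

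**Corollary 3.3.** *For the lift in part 3 and every $2\le s\le n$,*

$$
\min\sum_{j=1}^s\frac1{\hat\tau_{A_j}}\ \le\ \min MNcut(A_1,\dots,A_s)\ \le\ 2C\Lambda\log R\cdot\min\sum_{j=1}^s\frac1{\hat\tau_{A_j}},
$$

*where the minima are over partitions of $V$ into $s$ nonempty sets.*

## 4. Discussion

### 4.1. Limitations

We do not determine the optimal power of $\log n$. It lies between $1$ and $3/2$ for one time scale, and between $1$ and $5/2$ for all scales together. The theorem is an existence statement. Our lift may have exponentially many states, and we give no efficient construction.

The lift cannot in general be reversible. Pulling a function back to a lift preserves its Rayleigh quotient, so every reversible lift has $\hat\tau_A\ge\tau_A$.

### 4.2. Sharpness of the dependence on the weights

Consider the path $0,1,\dots,m$ with weight $2^i$ on the edge $\{i-1,i\}$, and let $A=\{0,\dots,m-1\}$. A subset of $A$ with largest element $i$ has cut at least $2^{i+1}$ and volume at most $3\cdot2^{i+1}$. Hence $h(A)\ge1/3$. Yet leaving $A$ from $0$ takes at least $m$ steps, and $\Lambda$ is of order $m$. On these graphs part 2 is sharp up to a constant.

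### 4.3. Comparison to previous bounds

For the ordinary walk, the general estimate is Cheeger's inequality for killed chains, $1/h(A)\le\tau_A\le2/h(A)^2$ [14]. Theorem 3.1 replaces the square by a logarithmic factor.

Fast mixing does not give this. A mixing time $t_{\rm mix}$ bounds exit times by $O(t_{\rm mix}/\pi(V\setminus A))$. On the cycle, with the optimal $t_{\rm mix}\asymp n$, this bound is of order $n$ for short arcs and $n^2$ for the complement of a node. Both are too large by a factor of order $n$.

The closest result in spirit is that of Koutis and Le [13]. They construct a modified graph, with cuts similar to the original ones up to polylogarithmic factors, whose eigenvalues nearly reach the limit set by the cuts. A step in such a graph can join distant nodes of $G$. A lift must pay for every edge along the way, and must keep escaping from small sets while it travels.

### 4.4. Weakly coupled clusters

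Let $w(S)=\sum_{x\in S,\,y\in A}W_{xy}$ for $S\subseteq A$. The hypothesis of [10] is $\varepsilon<\Gamma/8$, where $\varepsilon=\max_{x\in A}(d_x-w(x))/w(x)$ and $\Gamma$ is the spectral gap of the graph induced on $A$. Already $\varepsilon\le\Gamma$ implies $h(A)=Ncut(A)$.

To see this, put $a_x=d_x-w(x)-Ncut(A)\,d_x$. These numbers sum to zero over $A$, and the ratios $a_x/w(x)$ lie in an interval of length at most $\varepsilon$. Together with the Poincaré inequality on $A$, this gives

$$
Cut(S)-Ncut(A)\,vol(S)=\sum_{x\in S,\;y\in A\setminus S}W_{xy}+\sum_{x\in S}a_x\ \ge\ (\Gamma-\varepsilon)\frac{w(S)\,w(A\setminus S)}{w(A)}\ \ge\ 0 .
$$

### 4.5. Group Steiner trees

In the group Steiner problem one seeks a cheapest tree that joins a root to each of $k\ge2$ given sets of nodes. The standard linear relaxation buys capacities that support a unit flow from the root to each set separately.

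The best bound we know of on its integrality gap in general graphs is $O(\log n\,\log g\,\log k)$, where $g$ is the size of the largest group [8, 9]. In the worst case this is $O(\log^2n\,\log k)$. Lemma 6.1 below gives

$$
O(\log^{3/2}n\,\log k).
$$

Indeed, apply that lemma to the component of the root in the support of a fractional solution, with $\sigma$ concentrated at the root. The union of $\lceil\log_4 2k\rceil$ independent trees meets all groups with probability at least $1/2$. Conditioning on this event at most doubles the expected cost. This bounds the gap, but does not give a polynomial-time rounding algorithm.

## 5. An example

We prove Theorem 3.2 by adapting the group Steiner instance of Halperin, Kortsarz, Krauthgamer, Srinivasan and Wang [11].

Take the complete $4$-ary tree of depth $m\ge7$. Replace each edge between levels $i-1$ and $i$ by a path of $2^{m-i}$ edges of weight $2^{-i}$. Then

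$$
4^m\le n\le2\cdot4^m,\qquad vol(V)=2m2^m,\qquad R=2m4^m\le n^2 .
$$

Select the root, and let each selected node of the original tree select two of its four children, uniformly and independently. Let $B$ be the set of selected leaves, and put $A=V\setminus B$. Then $Cut(A)=1$, and $t:=vol(A)=vol(V)-1$ does not depend on the selection.

**The value of $h(A)$.** It suffices to consider connected sets $S\subseteq A$. If $S$ contains the root, then $Cut(S)\ge1$, because the selected tree carries a unit flow from the root to $B$. Otherwise the edge above the top node of $S$ has some weight $2^{-i}$, and $S$ lies in one of $4^i$ disjoint congruent branches. In that case $Ncut(S)\ge2^i/vol(V)\ge1/t$. Hence $h(A)=Ncut(A)=1/t$.

**The chance of finding $B$.** Fix a trajectory of $s$ steps, and suppose that the set $F$ of leaves it visits is nonempty. Let $n_i$ be the number of level-$i$ ancestors of $F$, and put $b_i=2^{-i}n_i$. If $n_i\ge2$, the trajectory traverses the path above each of these ancestors. Therefore $\sum_i(n_i-1)2^{m-i}\le s$, and so

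$$
\sum_{i=1}^mb_i\le1+s2^{-m}.\tag{5.1}
$$

Let $q_v$ be the probability that $F$ meets $B$ in the subtree of $v$, given that $v$ is selected. With sums over the children $u$ of $v$,

$$
q_v=\tfrac12\sum q_u-\tfrac1{12}\Big[\Big(\sum q_u\Big)^2-\sum q_u^2\Big].
$$

Since $q_v\le\frac12\sum q_u$, it follows that

$$
q_v+\tfrac13q_v^2\le\tfrac12\sum\big(q_u+\tfrac13q_u^2\big)-\tfrac1{12}\sum q_u^2 .
$$

Let $z_i=2^{-i}\sum_v(q_v+q_v^2/3)$, summed over level $i$. Only $n_i$ terms are nonzero, and $z_i\le\frac43 2^{-i}\sum_vq_v$. By the Cauchy–Schwarz inequality,

$$
z_{i-1}\le z_i-\tfrac16\,2^{-i}\sum_vq_v^2\le z_i-\frac{3z_i^2}{32\,b_i}.
$$

Thus $1/z_{i-1}\ge1/z_i+3/(32b_i)$. Summing over $i$ and using (5.1),

$$
\mathbb P(F\cap B\ne\emptyset)\le z_0\le\frac{32}{3\sum_i1/b_i}\le\frac{11\,(1+s2^{-m})}{m^2}.
$$

This is at most $1/2$ for $s\le m^22^m/44$, and hence for $s\le mt/88$. Averaging over the trajectories of a stationary lift, we find a selection for which $\mathbb P(T_A>mt/88)\ge1/2$. This proves Theorem 3.2. ∎

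## 6. Proof of the main result

For each time scale $t$ we construct a random closed walk that can start anywhere and is likely to leave every set with $h(A)\ge1/t$. It travels to a set with a small cut, searches that set, and returns. The lift is the ordinary walk, interrupted by such tours at all scales.

### 6.1. Lower bound for $\hat\tau_A$

Let $S\subseteq A$ be nonempty, and run the lift at stationarity in two-sided time. Decomposing according to the last entrance into $S$ gives Kac's identity

$$
\mathbb P(Y_0\in S)=\sum_{k\ge0}\mathbb P(Y_{-1}\notin S,\ T_S>k).
$$

Since $T_S\le T_A$, the right side is at most $\mathbb P(Y_{-1}\notin S,\,Y_0\in S)\,\hat\tau_A$. Hence $\hat\tau_A\ge1/Ncut(S)$, which is part 1.

### 6.2. Searching for an unknown set

Consider a connected graph on at most $n$ nodes, with capacities $c_e>0$ and a probability vector $\sigma$ on its nodes. Call a set $B$ *reachable* if a flow of value at least $15/16$ can be sent to $B$ within the capacities, with each node $x$ supplying at most $\sigma(x)$. Nodes of $B$ may supply themselves. The following key lemma is proved in the appendix.

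**Lemma 6.1.** *There is a random rooted subtree $\mathcal T$, whose root has law $\sigma$, such that*

$$
\mathbb P(e\in\mathcal T)\le\kappa c_e\ \text{ for every edge }e,\qquad\mathbb P(\mathcal T\cap B=\emptyset)\le\tfrac14\ \text{ for every reachable }B,
$$

*where $\kappa=C_1\log^{3/2}n$.*

### 6.3. Traveling to an isolated set

For $0<\eta\le1$, call a nonempty set $S\subseteq V$ *$\eta$-isolated* if it is connected and $Cut(S)\le\eta\,vol(S)$. The set $V$ itself qualifies.

**Lemma 6.2.** *For each $x\in V$ there are a random $\eta$-isolated set $S$ and a random walk $\gamma$ along edges, from $x$ to a node $y\in S$, with the following properties.*

- (a) *Given $S$, the node $y$ has law $\pi_S$.*
- (b) *The walk $\gamma$ has at most $C_2\eta^{-1}\log R$ steps.*
- (c) *If $x$ has law $\pi$, then $\mathbb P(y=z)\le C_2\pi(z)$ for every $z$, and $\gamma$ crosses each edge $e$ at most $C_2\eta^{-1}\log n\cdot W_e/vol(V)$ times in expectation.*

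*Proof.* Put $\Delta=\eta^{-1}\log n$. A *plan* for $x$ consists of an $\eta$-isolated set $S$ and, for each $y\in S$, a walk $\gamma_y$ from $x$ to $y$. Given lengths $\ell_e\ge0$ and prices $p(z)\ge0$, not all zero, the cost of a plan is

$$
\sum_{y\in S}\pi_S(y)\big(\ell(\gamma_y)+p(y)\big).
$$

Define

$$
q(x)=p(x)+\frac\Delta{d_x}\sum_{e\ni x}W_e\ell_e,\qquad\bar q=\sum_x\pi(x)q(x)>0 .
$$

We will find plans satisfying (b) whose $\pi$-average cost is $O(\bar q)$.

This suffices. Given a probability vector $\alpha$ on nodes and edges, take $p(z)=\alpha_z/\pi(z)$ and $\ell_e=\alpha_e\,vol(V)/(\Delta W_e)$. Then $\bar q\le2$, and the average cost is the $\alpha$-combination of the normalized quantities in (c). The minimax theorem gives random plans satisfying (c), and drawing $y$ from $\pi_S$ gives (a).

*Step 1: cheap plans exist inside sets with a small cut.* Let $K=16C_0$ and $K'=K+4$. Let $f(x)$ be the least cost of a plan for $x$ whose walks have at most $K\Delta$ steps, with $f(x)=\infty$ if there is none. We claim that for nonempty $U$ and $r>0$,

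$$
Cut(U)\le\frac\eta8\,vol(U)\ \text{ and }\ \sum_{x\in U}d_xq(x)\le r\,vol(U)\quad\Longrightarrow\quad\min_Uf\le K'r.\tag{6.1}
$$

Give each edge the length $\ell'_e=\ell_e+r/\Delta$. Then $\sum_{e\subseteq U}W_e\ell'_e\le r\,vol(U)/\Delta$. Apply (2.1) to the shortest-path metric of $\ell'$, restricted to $U$. It yields a partition of $U$ into parts of diameter at most $Kr$ that separates edges of total weight at most $\eta\,vol(U)/16$.

Split the parts into connected components. The cuts of the resulting parts sum to at most $\eta\,vol(U)/4$. So the parts that are not $\eta$-isolated hold at most a quarter of the volume of $U$. The same is true of the parts whose average price exceeds $4r$.

Take a remaining part $S$, any $x\in S$, and $\ell'$-shortest paths from $x$ to the nodes of $S$. These paths have $\ell$-length at most $Kr$ and at most $K\Delta$ steps. This proves (6.1).

*Step 2: every node can reach a cheap plan.* Taking $U=V$ shows that $f$ is finite somewhere. Let $\theta=\eta/24$ and define

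$$
\varphi(x)=\min\Big[(1+\theta)^k\big(f(x_0)+\bar q\big)+\sum_{i=1}^k(1+\theta)^{k-i}\ell_{x_{i-1}x_i}\Big],\tag{6.2}
$$

where the minimum is over walks $x_0,\dots,x_k=x$ with $k\ge0$. It is attained because $\bar q>0$.

We have $\varphi\le f+\bar q$, and $\varphi(z)\le(1+\theta)\varphi(y)+\ell_{yz}$ on every edge. With $\Sigma=\sum_xd_x\varphi(x)$, it follows that

$$
TV(\varphi):=\sum_{e=\{y,z\}}W_e|\varphi(y)-\varphi(z)|\le\frac\theta2\,\Sigma+\frac{\bar q\,vol(V)}{2\Delta}.\tag{6.3}
$$

Let $U_r=\{x:r<\varphi(x)\le2r\}$. For $r\ge2\bar q$ we have $f>r/2$ on $U_r$. Applying (6.1) with $r/(2K')$ in place of $r$, one of its two hypotheses must fail unless $U_r$ is empty. Hence

$$
vol(U_r)\le\frac8\eta\,Cut(U_r)+\frac{2K'}r\sum_{x\in U_r}d_xq(x).
$$

Integrate over $r$, using $vol(U_r)\le vol(V)$ for $r<2\bar q$. A node $x$ belongs to $U_r$ exactly when $\varphi(x)/2\le r<\varphi(x)$. Also $\int_0^\infty Cut(U_r)\,dr\le\frac32TV(\varphi)$ by the coarea formula. We obtain

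$$
\frac\Sigma2\le(2+2K'\log2)\,\bar q\,vol(V)+\frac{12}\eta\,TV(\varphi).
$$

By (6.3), the last term is at most $\Sigma/4+9\bar q\,vol(V)$. Therefore $\sum_x\pi(x)\varphi(x)\le C_3\bar q$.

In particular $\varphi(x)\le C_3R\bar q$ for every $x$. A minimizing walk in (6.2) thus satisfies $(1+\theta)^k\le C_3R$, so $k=O(\eta^{-1}\log R)$. Follow this walk from $x$ back to $x_0$, and then use the plan attaining $f(x_0)$. The resulting plan satisfies (b) and costs at most $\varphi(x)$. ∎

### 6.4. Tours at one time scale

**Lemma 6.3.** *Let $t\ge1$ be an integer and $L=\lceil C_4\Lambda\rceil t$. For each $x\in V$ there is a random closed walk from $x$, called a $t$-tour, with the following properties.*

- (i) *It has at most $3L$ steps.*
- (ii) *If $h(A)\ge1/t$, it visits $V\setminus A$ with probability at least $1/2$.*
- (iii) *If $x$ has law $\pi$, its expected number of steps from $y$ to $z$ is exactly $2L\,Q(y,z)$, for all $y,z\in V$.*

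*Proof.* Let $\eta=1/(16t)$. On the graph induced by an $\eta$-isolated set $S$, take $\sigma=\pi_S$ and $c_e=tW_e/vol(S)$.

If $h(A)\ge1/t$, then $S\setminus A$ is reachable. Indeed, $vol(U)\le t\,Cut(U)$ for all $U\subseteq A$. By the max-flow min-cut theorem, all of $\pi_S$ can be sent to $V\setminus A$ in $G$ within the capacities $tW_e/vol(S)$. Decompose this flow into paths and discard those that leave $S$. The loss is at most $t\,Cut(S)/vol(S)\le1/16$.

Now draw $S,\gamma,y$ from Lemma 6.2. Then draw the tree of Lemma 6.1 for $S$, conditioned to have root $y$. By (a), given $x$ and $S$ this tree has its unconditioned law. Its expected number of edges is at most $\kappa\sum_{e\subseteq S}c_e\le\kappa t/2$. If it has more than $2\kappa t$ edges, which happens with probability at most $1/4$, replace it by its root.

Walk along $\gamma$, around the tree in depth-first order, and back along $\gamma$. This closed walk satisfies (ii). It has at most $L$ steps if $C_4$ is large enough.

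Let $F(z,z')$ be its expected number of steps from $z$ to $z'$ when $x$ has law $\pi$. The matrix $F$ is symmetric. For an edge $e=\{z,z'\}$, the trees contribute at most

$$
\kappa tW_e\sum_{S\ni z}\frac{\mathbb P(S)}{vol(S)}=\kappa tW_e\,\frac{\mathbb P(y=z)}{d_z}\le C_2\kappa t\,Q(z,z').
$$

The contribution of $\gamma$ is bounded in (c). Hence $F\le LQ$ for large $C_4$.

It remains to add the missing flow $F'=2LQ-F$. After returning to $x$, make $L$ independent trials. In each trial, walk from $x$ to $z$ and back with probability $F'(x,z)/(2L\pi(x))$, where $z=x$ is allowed. These probabilities sum to at most $1$, and with the remaining probability no step is made. Since $F'$ is symmetric, the trials add exactly $F'$ to the expected flow. They add at most $2L$ steps. ∎

### 6.5. Upper bound

For part 3, let $J=\lceil\log_2R\rceil$ and $t_j=2^j$ for $1\le j\le J$. For part 2, let $J=1$ and $t_1=\lceil t\rceil$. Let $L_j$ be the value of $L$ in Lemma 6.3 for $t_j$, and put $p_j=1/(3JL_j)$.

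**The chain.** A state consists of a node and $J$ lists of pending steps. Let $i$ be the least index of a nonempty list, or $i=J+1$ if all lists are empty. One transition consists of two actions.

1. Make a *step of level $i$*. If $i\le J$, perform and delete the first step of list $i$. If $i=J+1$, make a step of the ordinary walk.
2. Independently for each $j<i$, with probability $p_j$, fill list $j$ with a fresh $t_j$-tour from the new node.

Tours are closed, so an interrupted tour always resumes at the correct node.

A *round* runs from a state with all lists empty to the next such state. It has bounded length, and its net effect is one step of the ordinary walk. On the states reachable from those with empty lists, the chain is therefore finite and irreducible.

**It is a lift.** Start a round from $\pi$. Let $F_j(y,z)$ be its expected number of steps from $y$ to $z$ of level at least $j$. Then $F_{J+1}=Q$.

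Suppose that $F_{j+1}=aQ$. The expected number of steps of level above $j$ that end at $x$ is then $a\pi(x)$. By (iii), $F_j=a(1+2p_jL_j)Q$. It follows that $F_1$ is proportional to $Q$.

The first and last states of the round have the same law, so the occupation measure of a round is stationary. Hence the chain is a lift.

**Exit times.** Steps of level below $j$ do not affect the sequence of steps of level at least $j$. Condition on that sequence. Each of its steps, together with the lower-level steps that follow before the next one, takes expected time at most

$$
(1+1/J)^{j-1}\le e.\tag{6.4}
$$

This follows by induction on $j$, because a step of level above $j$ creates at most $3L_jp_j=1/J$ steps of level $j$ in expectation.

Suppose that $h(A)\ge1/t_j$, and start from any state. Lists $1,\dots,j$ hold at most $3\sum_{i\le j}L_i\le6L_j$ steps. By (6.4), they are all empty after expected time at most $6eL_j$.

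From then on, count only steps of level at least $j$. A fresh $t_j$-tour is drawn after $3JL_j$ such steps on average, and it lasts at most $3L_j$ of them. By (ii), it visits $V\setminus A$ with probability at least $1/2$, whatever happened before. The expected number of tours needed is thus at most two. Using (6.4) again,

$$
\hat\tau_A\le e\big(6L_j+2(3J+3)L_j\big)=O(J\Lambda t_j).
$$

This proves part 2. For part 3, choose the least $j\ge1$ with $2^j\ge1/h(A)$, so that $t_j\le2/h(A)$. This completes the proof of Theorem 3.1. ∎

*Proof of Corollary 3.3.* The first inequality follows from part 1. For the second, take a partition and choose $S_j\subseteq A_j$ attaining $h(A_j)$, numbered so that $S_1$ has the largest volume. Replace $S_1$ by $S_1'=V\setminus\bigcup_{j\ge2}S_j$. Then $Ncut(S_1')\le\sum_{j\ge2}Ncut(S_j)$. The partition $S_1',S_2,\dots,S_s$ therefore has $MNcut\le2\sum_jh(A_j)$, and part 3 finishes the proof. ∎

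## Appendix

To prove Lemma 6.1, we construct a process on a metric space that moves slowly, but whose position is hard to predict at every time lag. Each step minimizes a transport cost plus an entropy, as in the scheme of Jordan, Kinderlehrer and Otto [12]. Sums of entropies over scales also appear in online algorithms [4]. Here the sum runs over the initial segments of the process's own history. The contributions of different lags are then nearly orthogonal, which produces the square root in (A.2).

**Lemma A.1.** *Let $\rho$ be a pseudometric on a set of at most $n$ points, let $\mu$ be a positive probability vector on it, and let $N\ge1$. There are random points $X_0,\dots,X_{N-1}$, each with law $\mu$, such that*

$$
\sum_{s=1}^{N-1}\mathbb E\,\rho(X_{s-1},X_s)\le N\log n.\tag{A.1}
$$

*Moreover, the conditional densities $g_{u,s}(y)=\mathbb P(X_s=y\mid X_0,\dots,X_u)/\mu(y)$ satisfy, for all $s,y,z$,*

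$$
\sum_{u=0}^{s-1}\mathbb E\,|g_{u,s}(y)-g_{u,s}(z)|\le20\,\rho(y,z)\sqrt{1+\log N}.\tag{A.2}
$$

*Proof.* Draw $X_0$ from $\mu$. Given the law of $(X_0,\dots,X_{s-1})$, couple it with a point $X_s$ of law $\mu$ so as to minimize

$$
\mathbb E\,\rho(X_{s-1},X_s)+\Phi_s,\qquad\Phi_s=\sum_{u=0}^{s-1}I(X_s;\,X_0,\dots,X_u),\tag{A.3}
$$

where $I$ is mutual information. This is a continuous convex function on the polytope of couplings.

*The cost.* The choice $X_s=X_{s-1}$ gives (A.3) the value $\Phi_{s-1}+H(\mu)$, where $H(\mu)\le\log n$ is the Shannon entropy and $\Phi_0=0$. So the minimizer satisfies

$$
\mathbb E\,\rho(X_{s-1},X_s)\le\Phi_{s-1}-\Phi_s+\log n .
$$

Summing over $s$ proves (A.1).

*The optimality condition.* By induction, every history has positive probability. Indeed, suppose that the minimizing coupling had a zero entry, and mix it with the product coupling, with small weight $\zeta$. The term $u=s-1$ of $\Phi_s$ would decrease by an amount of order $\zeta\log(1/\zeta)$. By convexity, the other terms would increase by at most $O(\zeta)$. This contradicts minimality.

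The minimizer is therefore interior. The Lagrange conditions for the two marginal constraints give functions $\chi,\psi$ such that, for every history and every $y$,

$$
\sum_{u=0}^{s-1}\log g_{u,s}(y)=-\rho(X_{s-1},y)+\chi(X_0,\dots,X_{s-1})+\psi(y).\tag{A.4}
$$

*Likelihood ratios.* Fix $s,y,z$ and put $a=2\rho(y,z)$. Let $P$ and $P'$ be the laws of the history given $X_s=y$ and given $X_s=z$. Let $\mathcal F_u$ be generated by $X_0,\dots,X_u$, with $\mathcal F_{-1}$ trivial.

By Bayes' formula, $\lambda_u=\log\big(g_{u,s}(z)/g_{u,s}(y)\big)$ is the logarithm of $dP'/dP$ on $\mathcal F_u$. Likewise, the $u$th term in (A.2) is the $\ell_1$ distance $\delta_u$ between $P$ and $P'$ on $\mathcal F_u$. Set $\lambda_{-1}=0$, and define

$$
D_u=\lambda_u-\lambda_{u-1},\qquad k_u=s-u,\qquad M_u=\sum_{v=0}^uk_vD_v .
$$

Summation by parts gives $M_{s-1}=\sum_{u=0}^{s-1}\lambda_u$. By (A.4) and the triangle inequality, this variable takes values in a fixed interval of length $a$.

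By Jensen's inequality, $M$ is a supermartingale under $P$ and a submartingale under $P'$. Hence

$$
\mathbb E_P[M_{s-1}\mid\mathcal F_u]\le M_u\le\mathbb E_{P'}[M_{s-1}\mid\mathcal F_u].
$$

So all the $M_u$, including $M_{-1}=0$, lie in that same interval. In particular,

$$
|M_u|\le a,\qquad|D_u|\le a/k_u .
$$

*A square function estimate.* Let $\mathcal U$ be the initial segment of indices $u\in\{0,\dots,s-1\}$ with $k_u\ge4a$. For $u\in\mathcal U$ we have $|D_u|\le1/4$ and $\mathbb E_P[e^{D_u}\mid\mathcal F_{u-1}]=1$. Since $0\le e^x-1-x\le x^2$ for $|x|\le1$,

$$
0\le-\mathbb E_P[D_u\mid\mathcal F_{u-1}]\le\mathbb E_P[D_u^2\mid\mathcal F_{u-1}].\tag{A.5}
$$

It follows that

$$
\mathbb E_P[M_u^2-M_{u-1}^2]\ge(k_u^2-2ak_u)\,\mathbb E_PD_u^2\ge\tfrac12k_u^2\,\mathbb E_PD_u^2 .
$$

Summing gives $\sum_{u\in\mathcal U}k_u^2\,\mathbb E_PD_u^2\le2a^2$.

For $u\in\mathcal U$, Pinsker's inequality and (A.5) give $\delta_u^2\le-2\,\mathbb E_P\lambda_u\le2\sum_{v\le u}\mathbb E_PD_v^2$. Since $\sum_{u=v}^{s-1}k_u\le k_v^2$, we obtain

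$$
\sum_{u\in\mathcal U}k_u\delta_u^2\le4a^2 .
$$

By the Cauchy–Schwarz inequality, $\sum_{u\in\mathcal U}\delta_u\le2a\sqrt{1+\log N}$. At most $4a$ indices lie outside $\mathcal U$, and each contributes at most $2$. The total is at most $10a\sqrt{1+\log N}$, which is (A.2). ∎

*Proof of Lemma 6.1.* The laws of rooted subtrees whose root has law $\sigma$ form a polytope. Fix lengths $\ell_e\ge0$ with $\sum_ec_e\ell_e\le1$, and fix a distribution on reachable sets $B$, with expectation $\mathbb E_B$. By the minimax theorem, it suffices to find such a law with

$$
\mathbb E\,\ell(\mathcal T)\le\kappa,\qquad\mathbb E_B\,\mathbb P(\mathcal T\cap B=\emptyset)\le\tfrac14 .
$$

For each $B$ choose a flow witnessing reachability. Let $\sigma_B\le\sigma$ be its supplies and $\nu_B$ its deliveries, which are supported on $B$. Put $\xi_B=\sigma_B-\nu_B$. Then $|\xi_B|\le1$, and for every function $g$ on the nodes,

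$$
\Big|\sum_y\xi_B(y)g(y)\Big|\le\sum_{e=\{y,z\}}c_e\,|g(y)-g(z)|.\tag{A.6}
$$

Choose a positive probability vector $\mu\ge(\sigma+\mathbb E_B\nu_B)/3$. Then

$$
\sigma\le3\mu,\qquad\mathbb E_B|\xi_B|\le3\mu.\tag{A.7}
$$

Apply Lemma A.1 with $\rho$ equal to $\beta$ times the shortest-path pseudometric of $\ell$, where

$$
N=192\,n,\qquad\beta=\frac N{7680\sqrt{1+\log N}} .
$$

*The tree.* Join consecutive points $X_s$ by shortest paths, and let $\mathcal T$ be a spanning tree of their union. To root it, give the pair consisting of a sequence $X$ and an index $s$ the probability

$$
\mathbb P(X)\,\frac{\sigma(X_s)}{N\mu(X_s)},
$$

and take $X_s$ as the root. The root then has law $\sigma$. The sequence has been reweighted by

$$
Z=\frac1N\sum_s\frac{\sigma(X_s)}{\mu(X_s)}\le3 .
$$

By (A.1), the expected length of $\mathcal T$ is at most $3N\log n/\beta\le C_1\log^{3/2}n$.

*The probability of missing $B$.* From now on, $\mathbb E$ refers to the original law of the sequence. Let

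$$
\Xi_B=\frac1N\sum_s\frac{\xi_B(X_s)}{\mu(X_s)} .
$$

If no $X_s$ lies in $B$, then

$$
Z=\Xi_B+\frac1N\sum_s\frac{(\sigma-\sigma_B)(X_s)}{\mu(X_s)} .
$$

The last term is nonnegative and has mean at most $1/16$. So the rooted tree misses $B$ with probability at most $1/16+\mathbb E|\Xi_B|$.

We now expand $\mathbb E_B\mathbb E\,\Xi_B^2$. By (A.7), the diagonal terms contribute

$$
\frac1N\sum_y\frac{\mathbb E_B\,\xi_B(y)^2}{\mu(y)}\le\frac{3n}N=\frac1{64}.
$$

For $u<s$, condition on $X_0,\dots,X_u$. Applying (A.6) and then (A.7) gives

$$
\mathbb E_B\mathbb E\Big[\frac{\xi_B(X_u)}{\mu(X_u)}\sum_y\xi_B(y)\,g_{u,s}(y)\Big]\le3\sum_{e=\{y,z\}}c_e\,\mathbb E\,|g_{u,s}(y)-g_{u,s}(z)| .
$$

By (A.2), the off-diagonal terms therefore contribute at most

$$
\frac2{N^2}\cdot N\cdot60\,\beta\sqrt{1+\log N}\,\sum_ec_e\ell_e\le\frac1{64}.
$$

The average probability of missing $B$ is thus at most $1/16+\sqrt{1/32}<1/4$. ∎
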